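# Online Decision Making with Generative Action Sets under Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the create-to-reuse problem of Xu, Jain, Wilder and Singh, an agent serves $T$ i.i.d. contexts. For each context it either reuses a stored action and suffers a mismatch loss, or pays to generate a new action that it may keep. The known guarantee assumes that the loss is a squared distance. We show that no geometry is needed. For an arbitrary loss, with no symmetry, triangle inequality or dimension bound, we give an algorithm that is $O(\log T)$-competitive with the best creation schedule in hindsight. This ratio is optimal. The same algorithm has regret $O(K\log^2T)$ against every hindsight schedule that creates $K$ actions, however large that schedule's mismatch loss is. When the loss must be learned from bandit feedback within a class $\mathcal H$ of eluder-type complexity $\Gamma$, the regret is $\tilde O(K+\sqrt{\Gamma T\log|\mathcal H|})$. Thus the prices of creation and of learning add, up to logarithmic factors. The regret bounds also allow context-dependent creation costs.

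## 1 Introduction

A system built around a generative model can enlarge its own action set. Generating and checking an action is expensive, while reusing it is cheap. Xu et al. (2025) formalized this as the *create-to-reuse* problem. They assume a mismatch loss $(x-f)^\top W(x-f)$ on $\mathbb R^d$ with $W$ unknown, and a constant creation cost. They ask for guarantees under general loss classes and under context-dependent costs.

The main obstacle is not statistical. Their analysis, like that of metric facility location, uses an approximate triangle inequality, and reuse often has no such structure.

**Example 1.1 (Question answering).** A thorough answer about diet in pregnancy serves a question on fish and a question on coffee. The answer on fish does not serve the question on coffee. The loss is neither symmetric nor approximately metric.

**Example 1.2 (A valuable action that is not needed now).** A context is $a$, $b$ or a never-repeated query, each with probability $1/3$. The action for $a$ serves $a$ and $b$, and the action for $b$ serves everything. All other mismatches, and all creations, cost $1$. The hindsight optimum is $O(1)$ in expectation. Consider the standard rule, which creates with probability proportional to the current mismatch. If $a$ precedes $b$, this rule never creates $b$, so it pays $\Omega(T)$ even when the loss is known.

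**Problem Formulation (preview).** We keep the create-or-reuse protocol and the hindsight benchmark $OPT_h$ of Xu et al., and let the loss be any bounded function. An action can be generated only while its context is present, and that context may never return.

**Summary of Contributions.**

1. **Optimal competitive ratio.** For every known loss and constant creation cost, our algorithm is $O(\log T)$-competitive (Theorem 5.3). No algorithm does better, even for symmetric $\{0,1\}$ losses and a known distribution (Theorem 5.5).
2. **Polylogarithmic regret per created action.** Against any hindsight schedule with $K$ creations, the regret is $O(K\log^2T)$ (Theorem 5.4). The schedule's cost enters with coefficient exactly one, and there is no $\sqrt T$ term. The lower bound is $\Omega(K\log(T/K))$.
3. **General loss classes.** Bandit feedback adds a term of the usual contextual-bandit order. The complexity of the class does not multiply $K$.
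4. **Context-dependent costs.** The bounds hold with the largest cost as the unit. The competitive ratio must grow at least linearly with the spread of the costs, for spreads up to $\sqrt T$ (Proposition 5.6).

**Technical Novelty.** Every possible context holds *credits*. It spends one per round, and its action is stored if it arrives while it is spending. Spent credits are multiplied whenever its action would have helped. Only $O(\log T)$ multiplications can occur while a context has no credit, so useful actions are rarely missed. The main step is a compression argument showing that the stored actions are paid for by the savings they produce, even while the loss estimates change adaptively.

**Paper Organization.** Section 2 reviews related work. Sections 3 and 4 give the model and the algorithm, and Section 5 states the guarantees. Section 6 discusses what remains open. Appendix A contains all proofs.

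## 2 Related Works

**Generative Action Sets.** For quadratic losses, Xu et al. (2025) bound the cost by a constant multiple of the optimum plus an estimation error. This gives regret of order $T^{d/(d+2)}$, apart from a $\tilde O(\sqrt T)$ term. We keep their use of lower confidence bounds for reuse and replace their creation rule. Costly arm acquisition (Kalvit and Zeevi, 2021) and semantic caching (Atalar et al., 2026) are related models with different objectives.

**Online Facility Location.** Meyerson (2001) obtained a constant competitive ratio for known metrics in random order. Kaplan et al. (2023) reduced it to $3$, and Huang and Jiang (2026) to below $2.42$. Peng and Tang (2026) treat nonuniform costs. All of these results use the triangle inequality.

**Non-Metric Covering.** Gupta et al. (2021, 2023) give $O(\log mn)$-competitive algorithms for random-order set cover and non-metric facility location, with $m$ facilities and $n$ clients. These are the closest upper bounds. There, all facilities are known and available throughout, connection costs are observed, and the guarantee is multiplicative. Doron-Arad et al. (2026) prove an $\Omega(\log n)$ lower bound for random-order incremental dominating set. Like theirs, our hard instance embeds a set system in a graph.

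**Borrowed Tools.** Multiplying the weights of the sets that contain an uncovered element is classical (Alon et al., 2009). Our counting argument draws on sample compression (Littlestone and Warmuth, 1986), its stable form (Bousquet et al., 2020), and the paired samples of Steinke and Zakynthinou (2020). Our estimator combines least-squares confidence sets (Russo and Van Roy, 2013) with the online subsampling of Kong et al. (2021). Bhaskara et al. (2023) showed, in a different model, that taking the better of several actions can remove $\sqrt T$ regret.

## 3 Problem Setup

Let $\mathcal X$ be a measurable space of contexts. Using the action generated for $f$ on context $x$ has mean loss $\ell(x,f)\in[0,1]$. Generating the action for $x$ has known cost $c(x)\in[0,\bar c]$, where $\bar c>0$. Both functions are measurable and otherwise arbitrary. The library starts empty, and $T\ge2$.

> For $t=1,\dots,T$, the agent observes $x_t$ and does one of the following.
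>
> - **Create.** Pay $c(x_t)$. The action for $x_t$ becomes available in later rounds. There is no feedback.
> - **Reuse.** Choose a previously created $f_t$, suffer $\ell(x_t,f_t)$, and observe $y_t=\ell(x_t,f_t)+\xi_t$.

We write $ALG$ for the total cost. We consider both a *known* loss and an *unknown* loss satisfying the following assumption.

**Assumption 3.1 (Loss class).** The agent knows a finite class $\mathcal H$ of measurable functions $\mathcal X^2\to[0,1]$ containing some $h^\star$ with $\|h^\star-\ell\|_\infty\le1/T$.

An infinite class is handled by taking a $1/T$-net. We put $\beta=C_0\log(T|\mathcal H|)$, where $C_0$ is a large absolute constant.

Creation is always an option. For a finite set $S$ of contexts we therefore define
$$\ell(x,S)=\min\Big\{c(x),\ \min_{f\in S}\ell(x,f)\Big\},$$
and we use the same convention for estimates of $\ell$.

## 4 Algorithm

The algorithm has a parameter $A\ge24$ and uses a lower estimate $\check\ell_t\ge0$ of the loss. If the loss is known, then $\check\ell_t=\ell$. For each $f\in\mathcal X$, the counter $Q(f)$ holds unspent credits and $W(f)$ holds recently spent ones.

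> **Algorithm 1 (Credit algorithm).** Set $\rho=A\bar c$, $S_1=\emptyset$, $Q\equiv1$ and $W\equiv0$. In round $t$:
>
> 1. If $t\in\{2,4,8,\dots\}$, set $Q\leftarrow Q+\lceil W/2\rceil$ and then $W\leftarrow0$.
> 2. Let $w_t(f)=\mathbf 1[Q(f)\ge1]$. Set $Q\leftarrow Q-w_t$ and $W\leftarrow W+w_t$.
> 3. Observe $x_t$.
>    - If $w_t(x_t)=1$, create and set $S_{t+1}=S_t\cup\{x_t\}$. Call $t$ a *storing round*.
>    - Otherwise set $S_{t+1}=S_t$. If $\check\ell_t(x_t,S_t)<c(x_t)$, reuse some $f_t\in\arg\min_{f\in S_t}\check\ell_t(x_t,f)$. If not, create for this round only.
> 4. Draw $r_t$ uniformly from $[0,\rho]$. Say that $f$ is *hit* if $\check\ell_t(x_t,f)\le r_t<\check\ell_t(x_t,S_t)$. For every such $f$, set $Q(f)\leftarrow Q(f)+6W(f)$ and then $W(f)\leftarrow0$.

A context is hit with probability proportional to the estimated saving that its action would have produced.

**Estimating an Unknown Loss.** The estimator keeps a function $\hat h\in\mathcal H$, initially arbitrary, and a weighted list $Z$ of pairs, initially empty. Let $\|g\|_Z^2$ be the weighted sum of $g^2$ over $Z$. Let $\|g\|_t^2$ be the sum of $g(x_s,f_s)^2$ over reuse rounds $s\le t$. Using the state at the start of round $t$, define
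$$p(z)=\max_{h,h'\in\mathcal H}\frac{\beta\,(h(z)-h'(z))^2}{\beta+\|h-h'\|_Z^2}\le1,\qquad \check\ell_t(z)=\Big(\hat h(z)-8\sqrt{p(z)}-\tfrac1T\Big)_+ .$$
After a reuse round with $z=(x_t,f_t)$, make two updates.

- With probability $p(z)$, insert $z$ into $Z$ with weight $1/p(z)$.
- Compute a least-squares fit $\bar h_t\in\mathcal H$ to all feedback so far. If $\|\hat h-\bar h_t\|_t^2>25\beta$, replace $\hat h$ by $\bar h_t$.

**Computational Complexity.** The counters need not be stored. The value $w_t(x_t)$ is found by running steps 1, 2 and 4 for the single context $x_t$ over the past rounds. This takes $O(T^2)$ evaluations of the estimates in total. For a known loss, the algorithm does not need to know $T$. For an unknown loss, it must also optimize over $\mathcal H$, which need not be efficient.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Definition 5.1 (Hindsight rules).** A *schedule* is a set $I\subseteq[T]$ containing $1$. Its cost is
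$$\mathrm{cost}(I)=\sum_{t\in I}c(x_t)+\sum_{t\notin I}\ \min_{s\in I,\,s<t}\ell(x_t,x_s).$$
Let $OPT_h=\min_I\mathrm{cost}(I)$. A *hindsight rule* chooses $I$ as a measurable function of $(x_1,\dots,x_T)$. For such a rule we write $V=\mathbb E\,\mathrm{cost}(I)$ and $K=\mathbb E|I|$.

**Assumption 5.2 (Contexts and noise).** The contexts are i.i.d. from an unknown law $\mu$. Each $\xi_t$ is drawn afresh from a centered $1$-sub-Gaussian law that depends only on $(x_t,f_t)$.

We measure the difficulty of learning by the sum of sensitivities
$$\Gamma=1+\sup_{z_1,\dots,z_T\in\mathcal X^2}\ \sum_{t=1}^T\ \max_{h,h'\in\mathcal H}\frac{(h(z_t)-h'(z_t))^2}{1+\sum_{s<t}(h(z_s)-h'(z_s))^2}.\tag{1}$$
For a known loss we set $\Gamma=0$. Up to logarithmic factors, $\Gamma$ is at most the eluder dimension at scale $1/T$ (Kong et al., 2021). Our proofs do not use this fact. Throughout, $C$ denotes an absolute constant that may change between occurrences.

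### 5.2 Regret Bounds

There is an absolute constant $A_0$ for which the next two theorems hold. They hold for all hindsight rules at once, and the algorithm does not know $K$.

**Theorem 5.3 (Competitive ratio).** With $A=A_0$,
$$\mathbb E[ALG]\le C\Big(V+\bar cK\log T+\sqrt{\beta\Gamma T}+\bar c\,\beta\Gamma\log T\Big).$$
In particular, for a known loss and a constant creation cost, $\mathbb E[ALG]\le C\log T\cdot\mathbb E[OPT_h]$.

**Theorem 5.4 (Regret).** For a known loss and $A=A_0$,
$$\mathbb E[ALG]-V\le C\bar cK\log^2T.$$
For an unknown loss and $A=A_0\log_2T$,
$$\mathbb E[ALG]-V\le C\Big(\bar cK\log^3T+\sqrt{\beta\Gamma T}+\bar c\,\beta\Gamma\log^2T\Big).$$

*Proof sketch.* The full proofs are in Appendix A and have four steps.

1. (Lemma A.4) Each context is hit only $O(\log T)$ times while it has no credit.
2. (Lemma A.5) The number of storing rounds is bounded by the savings from recently stored actions. Any set of actions may be excluded from these savings, at a price of $O(\log T)$ each.
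3. For Theorem 5.3, we compare with the hindsight rule run on an independent sequence at half speed.
4. For Theorem 5.4, we compare with the rule run on a sequence whose past is shuffled. The actions it creates and we miss are worth little (Lemma A.6). The savings we make beyond its library pay for our storing rounds.

For a bounded linear class of dimension $D$, both $\beta$ and $\Gamma$ are $O(D\log T)$. The quadratic model of Xu et al. is of this kind after scaling. There the optimal rule has $K=O(T^{d/(d+2)})$ for fixed $d$ and $c$, so Theorem 5.4 recovers their rate in $T$ up to logarithmic factors.

**Theorem 5.5 (Lower bound).** For all integers $k\ge1$ and $T\ge Ck$, there is a finite instance with $c\equiv1$ and a symmetric $\{0,1\}$ loss, zero on the diagonal, such that $\mathbb E[OPT_h]\le Ck$ and every online algorithm has
$$\mathbb E[ALG]\ge\tfrac{k}{16}\log_2(T/k).$$
This holds even if the algorithm knows $\mu$ and $\ell$.

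Taking $k=1$ shows that the optimal competitive ratio is $\Theta(\log T)$. For general $k$ the optimal rule has $K\le Ck$, so regret $\Omega(K\log(T/K))$ is unavoidable when $T/K$ is large.

The remaining hypotheses cannot simply be dropped.

**Proposition 5.6.** In each setting below, some instance forces the stated ratio $\mathbb E[ALG]/\mathbb E[OPT_h]$.

- (a) $\Omega(T)$, with a known loss, $c\equiv1$ and contexts that are not i.i.d.
- (b) $\Omega(\kappa)$, with a known loss and costs in $[1/\kappa,1]$, for any positive integer $\kappa\le\sqrt T$.
- (c) $\Omega(\sqrt T)$, with $c\equiv1$, noiseless feedback and $|\mathcal H|\le\sqrt T$, if $\Gamma$ is unrestricted.

## 6 Discussions

**Remaining Gaps.** The competitive ratio is determined up to a constant. For a known loss and $K\le T^{0.99}$, the regret is determined up to one factor of $\log T$, which we have not removed. We do not claim that the learning terms are optimal. For costs with spread $\kappa\le\sqrt T$, the optimal ratio lies between $\Omega(\kappa+\log T)$ and $O(\kappa\log T)$.

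**Rich Loss Classes.** The bounds are useful for any class with moderate $\Gamma$ and covering number. For general neural networks, $\Gamma$ can be large. Proposition 5.6(c) shows that no bound in terms of $\log|\mathcal H|$ alone can replace our competitive guarantee without a $\sqrt T$ term, even when the feedback is noiseless.

## 7 Conclusion

Create-to-reuse decisions do not require a geometric model of mismatch. With i.i.d. contexts, one credit rule attains the optimal logarithmic competitive ratio for every loss. It also matches any hindsight schedule up to a polylogarithmic charge per created action. Learning the loss contributes a separate additive term.

# Appendix

## A Proof Details

### A.1 Notation and Basic Bounds

Until $A$ is fixed at the end of a proof, the constants $C$ do not depend on it. Let $\mathcal F_t$ be the history through round $t$. Then $S_t$, $\check\ell_t$ and the function $w_t$ are determined by $\mathcal F_{t-1}$.

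The *epochs* are $E_n=[n,2n)\cap[T]$ for $n=1,2,4,\dots$ with $n\le T$. Sums over $n$ run over these values, and $n(t)$ is the first round of the epoch containing $t$. For $J\subseteq[T]$, put $X_t(J)=\{x_s:s\in J,\ s<t\}$.

Let $\varepsilon_t=|\ell(x_t,f_t)-\check\ell_t(x_t,f_t)|$ in reuse rounds and $\varepsilon_t=0$ otherwise. The following lemma is trivial for a known loss. For an unknown loss it is proved in Section A.6.

**Lemma A.1 (Estimator).** There is an event $\mathcal G$ of probability at least $1-T^{-3}$ on which $\check\ell_t\le\ell$ for all $t$. For every $n\le T$, we have $\mathbb E\sum_{t\le n}\varepsilon_t\le C\sqrt{\beta\Gamma n}$. In expectation there are at most $C\beta\Gamma$ insertions into $Z$ and at most $C\Gamma$ replacements of $\hat h$.

The pair $e_t=(x_t,r_t)$ is independent of $\mathcal F_{t-1}$ and has law $\nu=\mu\otimes\mathrm{Unif}[0,\rho]$. Define the uncovered and covered sets
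$$U(S)=\{(x,r):r<\ell(x,S)\},\qquad \check U_t(S)=\{(x,r):r<\check\ell_t(x,S)\},$$
$$B(f)=\{(x,r):\ell(x,f)\le r\},\qquad B(S)=\bigcup_{f\in S}B(f).$$
Let $F_t=U(S_t)\setminus\check U_t(S_t)$ be the set that is wrongly believed to be covered. Let $H_t(f)$ be the set of values of $e_t$ for which $f$ is hit, and put $\gamma_t(f)=\nu(H_t(f))$. On $\mathcal G$,
$$\check U_t(S)\subseteq U(S),\qquad U(S_t)\cap B(f)\subseteq H_t(f)\cup F_t.\tag{2}$$

We use $\mathcal G$, and one similar event below, only to bound quantities of size at most $2T^2$ by nonnegative quantities. Failure of these events therefore adds $O(1)$ to expectations, and we absorb it into terms of order $\log T$.

Three quantities control the cost:
$$P=\mathbb E\sum_tw_t(x_t),\qquad M=\sum_t\Pr[e_t\in\check U_t(S_t)],\qquad\Phi(n)=\mathbb E\sum_{t\le n}\nu(F_t).$$

**Lemma A.2.** For a known loss, $\Phi\equiv0$. In general,
$$\mathbb E[ALG]\le\bar cP+\rho M+C\sqrt{\beta\Gamma T},\qquad\rho\,\Phi(n)\le C\sqrt{\beta\Gamma n}+\bar cP.$$

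*Proof.* A storing round costs at most $\bar c$. Any other round costs at most $\check\ell_t(x_t,S_t)+\varepsilon_t$. Moreover, $\mathbb E\,\check\ell_t(x_t,S_t)=\rho\Pr[e_t\in\check U_t(S_t)]$. With Lemma A.1, this gives the first bound.

Similarly, $\rho\,\mathbb E\,\nu(F_t)=\mathbb E(\ell(x_t,S_t)-\check\ell_t(x_t,S_t))_+$. This positive part is at most $\bar c$ in a storing round, at most $\varepsilon_t$ in a reuse round, and zero otherwise. ∎

**Lemma A.3 (Selection in hindsight).** For each fixed $J\subseteq[T]$, let $D_t^J$ be sets determined by $\mathcal F_{t-1}$. Put $N_J=\sum_t\mathbf 1[e_t\in D^J_t]$ and $\bar N_J=\sum_t\nu(D^J_t)$. Then for every random $J$,
$$\mathbb EN_J\le2\,\mathbb E\bar N_J+C(1+\mathbb E|J|\log T),$$
$$\mathbb E\bar N_J\le2\,\mathbb EN_J+C(1+\mathbb E|J|\log T).$$

*Proof.* A Bernoulli variable $\zeta$ with mean $q$ satisfies $\mathbb Ee^{\zeta}\le e^{2q}$ and $\mathbb Ee^{-\zeta}\le e^{-q/2}$. So for fixed $J$,
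$$\mathbb E\,e^{N_J-2\bar N_J}\le1,\qquad\mathbb E\,e^{\bar N_J/2-N_J}\le1.\tag{3}$$
Sum over $J$ with weights $T^{-|J|}$, whose total is at most $e$. Keep only the term of the random $J$ and apply Jensen's inequality. ∎

### A.2 Credits

If $w_s(f)=1$, then $f$ spends a credit in round $s$. This credit is *redeemed* if $f$ is hit in some round $t\ge s$ of the same epoch.

**Lemma A.4.** The following hold for every $f$ and every run.

- (a) There are at most $C\log T$ rounds in which $f$ is hit and $w_t(f)=0$.
- (b) Suppose that $w_s(f)=0$ for some $s\in E_m$, where $m\ge2$. Then more than $m/4$ rounds $t\in E_{m/2}$ either have $w_t(f)=0$ or come after all hits of $f$ in $E_{m/2}$.
- (c) If $\mathrm{Red}(f)$ credits of $f$ are redeemed, then $\frac12\sum_tw_t(f)\le1+\log_2T+6\,\mathrm{Red}(f)$.

*Proof.* (a) The total $Q(f)+W(f)$ starts at $1$. It increases only at hits, by $5$ per redeemed credit, so it never exceeds $1+5T$. It decreases only in step 1, at most $\log_2T$ times and by a factor of at most $2$ each time. A hit with $w_t(f)=0$ finds $Q(f)=0$ and multiplies the total by $6$. The number $k$ of such hits thus satisfies $6^k/T\le1+5T$.

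(b) The counter $Q(f)$ falls by at most one per round. Hence $Q(f)<m$ after step 1 of round $m$. If $b$ credits were redeemed in $E_{m/2}$, then at that moment $Q(f)\ge6b-m/2$. So $b<m/4$. The other $m/2-b$ rounds of $E_{m/2}$ have the stated property.

(c) The number of credits spent is at most the number issued. The number issued is at most $1+6\,\mathrm{Red}(f)+\frac12\sum_tw_t(f)+\log_2T$. ∎

### A.3 Savings Pay for Storage

**Lemma A.5.** Let $R$ be any random set of storing rounds. It may depend on the whole run and on further randomness. Let $Y$ be the number of rounds $t$ with
$$e_t\in\check U_t\big(S_{n(t)}\cup X_t(R)\big)\setminus\check U_t(S_t).$$
Then $P\le72\,\mathbb EY+C\,(1+\mathbb E|R|+\beta\Gamma)\log T$.

*Proof.* Call a round $s$ *quiet* if $r_s\ge\bar c$. No context is hit in a quiet round.

*Step 1: ghost contexts.* Draw $x'_1,\dots,x'_T$ i.i.d. from $\mu$, independently of everything else. Let $G_n$ count the quiet rounds $s\in E_n$ in which $x'_s$ spends a credit that is redeemed. By independence, $\sum_n\mathbb EG_n$ is the expected $\mu$-average, over $f$, of the number of redeemed credits spent in quiet rounds.

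We have $P=\mathbb E\sum_t\int w_t\,d\mu$. Round $t$ is non-quiet with probability $1/A$, independently of $w_t$. Integrating Lemma A.4(c) therefore gives
$$P/2\le1+\log_2T+6\sum_n\mathbb EG_n+6P/A.$$
Since $A\ge24$,
$$P\le24\sum_n\mathbb EG_n+C\log T.\tag{4}$$

Fix an epoch $E_n$, and let $Y_n$ be its contribution to $Y$. For each quiet $s\in E_n$, draw an independent fair bit $\sigma_s$, and set $v_s^{\sigma_s}=x_s$ and $v_s^{1-\sigma_s}=x'_s$. Condition on $\mathcal F_{n-1}$, on the values $r_t$ in the epoch, on the contexts of its non-quiet rounds, and on the pairs $(v_s^0,v_s^1)$. The bits remain independent and fair.

*Step 2: hints.* A *hint* is a finite list of claims about the epoch. There are three kinds of claim:

- round $s$ belongs to $R$;
- in round $t$, the pair $(x_t,x_s)$ is inserted into $Z$, where $s<t$;
- in round $t$, the function $\hat h$ is replaced by $h$.

A claim of the first two kinds also states a bit for each quiet round of $E_n$ that it names. Such claims take $O(\log T)$ bits to encode. Claims of the third kind take $O(\beta)$ bits, and an end marker takes $O(1)$ bits. This gives a prefix-free code, so the code lengths satisfy $\sum_\eta2^{-|\eta|}\le1$.

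Under the conditioning, a hint specifies the functions $\check\ell_t$ for $t\in E_n$ and the contexts of the rounds in $R\cap E_n$. (Claimed insertions with $p(z)=0$ are ignored.) The *true hint* $\eta_n$ specifies them correctly. By Lemma A.1,
$$\sum_n\mathbb E|\eta_n|\le C(1+\mathbb E|R|+\beta\Gamma)\log T.\tag{5}$$

*Step 3: replay.* For each fixed hint $\eta$, we define a procedure that recomputes the counters of all contexts through the epoch while reading only some of the bits $\sigma_s$. Bits stated in the hint do not count as read.

Steps 1 and 2 of the algorithm need no data, and step 4 does nothing in quiet rounds. In a non-quiet round $t$, the replay already has $x_t$, $r_t$ and $\check\ell_t$. To perform step 4, it only needs to decide whether $e_t\in\check U_t(S_t)$.

For $s\in[n,t)$, call a context $v$ *eligible at $s$* if $w_s(v)=1$ and $\check\ell_t(x_t,v)\le r_t$. The replay decides as follows.

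1. If the hint gives $e_t\notin\check U_t(S_n\cup X_t(R))$, answer "covered".
2. Otherwise, if $x_s$ is eligible at $s$ for some $s\in[n,t)$ that is non-quiet or already read, answer "covered".
3. Otherwise, go in order through the unread quiet rounds $s\in[n,t)$ for which $v_s^0$ or $v_s^1$ is eligible at $s$, and read $\sigma_s$. The read *succeeds* if $v_s^{\sigma_s}$ is eligible at $s$. At the first success, stop and answer "covered". If no read succeeds, answer "uncovered".

Let $L_\eta$ be the number of reads in the epoch and $N_\eta$ the number of successes. For fixed $\eta$, each read reveals a fresh fair bit and succeeds with conditional probability at least $1/2$. Since $\frac32\big(\frac12+\frac12\cdot\frac13\big)=1$, it follows that
$$\mathbb E\big[(3/2)^{L_\eta}\,3^{-N_\eta}\big]\le1.$$
Sum over $\eta$ with weights $2^{-|\eta|}$, keep the term $\eta_n$, and apply Jensen's inequality. This yields
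$$\mathbb EL_{\eta_n}\le3\,\mathbb EN_{\eta_n}+2\,\mathbb E|\eta_n|.\tag{6}$$

*Step 4: the true hint.* We have $X_t(R)\subseteq S_t$. By induction on $t$, the replay with hint $\eta_n$ therefore answers correctly and reproduces the actual counters.

Each round has at most one success, and a round with a success is counted by $Y_n$. Hence $N_{\eta_n}\le Y_n$.

Now suppose that $s$ is counted by $G_n$. Then $x'_s$ is hit in a later round $t$ of the epoch. In that round $x'_s$ is eligible at $s$, and the answer is "uncovered". So $\sigma_s$ has been read by the end of round $t$. Hence $G_n\le L_{\eta_n}$.

Combining these two bounds with (4), (5) and (6) proves the lemma. ∎

### A.4 Proof of Theorem 5.3

Let $u_t=\mathbb E\,\nu(U(S_t))$, which is nonincreasing in $t$. By step 3 of the algorithm,
$$u_t-u_{t+1}=\mathbb E\int w_t(f)\,\nu\big(U(S_t)\cap B(f)\big)\,d\mu(f).\tag{7}$$

Let $u_t^\star=\mathbb E\,\nu(U(X_t(I)))$. The values $r_t$ are independent of the contexts and of $I$, so
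$$\sum_t\Pr[e_t\in U(X_t(I))]=\frac1\rho\,\mathbb E\sum_t\ell(x_t,X_t(I))\le\frac V\rho.\tag{8}$$
Lemma A.3 then gives $\sum_tu^\star_t\le2V/\rho+CK\log T$.

Run the hindsight rule on an independent sequence $x'_1,\dots,x'_T$, and call its output $I'$. For a round $t$, put $m=\lceil t/2\rceil$ and $S'=\{x'_s:s\in I',\ s<m\}$. Every point of $U(S_t)$ lies in $U(S')$ or in $B(f)$ for some $f\in S'$. Apply (2) to those $f$ with $w_t(f)=0$. On $\mathcal G$, we obtain
$$\begin{aligned}\nu(U(S_t))\le{}&\nu(U(S'))+\nu(F_t)+\sum_{s\in I'}(1-w_t(x'_s))\,\gamma_t(x'_s)\\&+\sum_{s<m}w_t(x'_s)\,\nu\big(U(S_t)\cap B(x'_s)\big).\end{aligned}$$

Take expectations and sum over $t$. The four terms contribute as follows.

- The first contributes at most $2\sum_tu_t^\star$.
- The second contributes $\Phi(T)$.
- For fixed $f$, the expectation of $\sum_t(1-w_t(f))\gamma_t(f)$ is the expected number of hits counted in Lemma A.4(a). The primed sequence is independent of the run, so the third term contributes at most $CK\log T$.
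- By (7), the fourth contributes at most $\frac12\sum_tt(u_t-u_{t+1})\le\frac12\sum_tu_t$.

Rearranging gives
$$\sum_tu_t\le C\big(V/\rho+K\log T+\Phi(T)\big).\tag{9}$$

Now apply Lemma A.5 with $R=\emptyset$. By (2) and the monotonicity of $u_t$,
$$M\le\sum_tu_t+1,\qquad\mathbb EY\le\sum_nn\,u_n+1\le2\sum_tu_t+2.$$
With (9) and Lemma A.2, this gives
$$P\le C\Big(\frac{V+\sqrt{\beta\Gamma T}}{\rho}+(K+\beta\Gamma)\log T+\frac PA\Big).$$
Choose $A_0$ large enough that the last term can be absorbed on the left. Lemma A.2 and (9) also give
$$\mathbb E[ALG]\le C\big(V+\rho K\log T+\sqrt{\beta\Gamma T}+\bar cP\big).$$
Substituting the bound on $P$ proves the first claim. For the second, note that $\bar cK\le V$ when $c\equiv\bar c$. ∎

### A.5 Proof of Theorem 5.4

Fix an epoch $E_n$. Let $\pi$ be an independent uniform permutation of $\{1,\dots,n-1\}$, extended by the identity to $[T]$. Put $\tilde x_i=x_{\pi(i)}$. The sequence $\tilde x$ is i.i.d. and independent of $\pi$.

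Let $\tilde I$ be the output of the hindsight rule on $\tilde x$, and put $J_n=\pi(\tilde I)$. For $t\in E_n$ we have $x_t=\tilde x_t$ and $X_t(J_n)=\{\tilde x_i:i\in\tilde I,\ i<t\}$. Therefore
$$\Pr[e_t\in U(X_t(J_n))]=\Pr[e_t\in U(X_t(I))].\tag{10}$$

Let $J_n^0$ be the set of non-storing rounds in $J_n\cap[1,2n)$. Define
$$D^{(n)}=U(S_n)\cap\bigcup_{s\in J_n^0}B(x_s).$$

**Lemma A.6 (Missed actions).** $n\,\mathbb E\,\nu(D^{(n)})\le C\,(K\log T+\Phi(n))$.

*Proof.* The claim is trivial for $n\le2$, so let $n\ge4$.

The context $x_s$ is independent of the rounds before $s$. Conditionally on $x_s$, apply the second inequality of (3) to its hits in any fixed interval before $s$. Apply it also to its hits before $s$ in rounds with $w_t(x_s)=0$. Markov's inequality, a union bound and Lemma A.4(a) show that, with probability at least $1-T^{-3}$,
$$\sum_{t\le s}(1-w_t(x_s))\gamma_t(x_s)\le C\log T,\qquad\sum_{t\in\mathcal T}\gamma_t(x_s)\le C\log T.\tag{11}$$
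These hold for every $s$ and every interval $\mathcal T\subseteq[1,s)$ in which $x_s$ is not hit. (The term $t=s$ of the first sum is at most $1$.)

For $i\in\tilde I$ with $i<n$, put
$$D_i=B(\tilde x_i)\setminus\bigcup_{j\in\tilde I,\ j<i}B(\tilde x_j).$$
These sets are disjoint and depend only on $\tilde x$. Let $D^{\rm early}$ be the union of the sets $U(S_n)\cap D_i$ with $\pi(i)<n/2$. Let $D^{\rm late}=D^{(n)}\setminus D^{\rm early}$.

*The early part.* Put
$$b_{t,i}=(1-w_t(\tilde x_i))\gamma_t(\tilde x_i)+\nu(D_i\cap F_t).$$
On $\mathcal G$ we have $\nu(U(S_n)\cap D_i)\le b_{\pi(i),i}$. Indeed, the left side is zero if $\pi(i)$ is a storing round. Otherwise (2) applies, since $U(S_n)\subseteq U(S_{\pi(i)})$.

Let $t<n/2$. Condition on $\tilde x$, on $\pi^{-1}(1),\dots,\pi^{-1}(t-1)$ and on $\mathcal F_{t-1}$. This determines $\tilde I$ and every $b_{t,i}$. The index $\pi^{-1}(t)$ is then uniform among the $n-t\ge n/2$ unused indices. So the event $\pi(i)=t$ has conditional probability at most $\frac2n\mathbf 1[\pi(i)\ge t]$. Hence
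$$n\,\mathbb E\,\nu(D^{\rm early})\le1+2\,\mathbb E\sum_{i\in\tilde I,\ i<n}\ \sum_{t\le\pi(i)}b_{t,i}\le CK\log T+2\Phi(n).$$
The last step uses (11) and the disjointness of the sets $D_i$.

*The late part.* Every point of $D^{\rm late}$ lies in $B(x_s)$ for some $s\in J_n^0$ with $s\ge n/2$. To see this, suppose that no such $s\ge n$ exists. Then the point lies in some $D_i$, and $n/2\le\pi(i)<n$. Round $\pi(i)$ is non-storing, because the point lies in $U(S_n)$.

Assign each point to the least such $s$. This partitions $D^{\rm late}$ into at most $|\tilde I|$ sets $D'_s$. The round $s$ lies in $E_m$ for some $m\in\{n/2,n\}$. By (2), every $t\in E_{m/2}$ satisfies
$$\nu(D'_s)\le\gamma_t(x_s)+\nu(D'_s\cap F_t).$$
Sum this over the more than $m/4\ge n/8$ rounds supplied by Lemma A.4(b), and use both parts of (11). We get
$$\frac n8\,\nu(D'_s)\le C\log T+\sum_{t<n}\nu(D'_s\cap F_t).$$
Summing over $s$ and taking expectations completes the proof. ∎

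We now prove the theorem. Let $R$ consist of the storing rounds in $\bigcup_n(J_n\cap E_n)$. Then $\mathbb E|R|\le\sum_n\mathbb E|I\cap E_n|=K$.

For $t\in E_n$, the set $S_n\cup X_t(R)$ contains $x_s$ for every storing round $s\in J_n$ before $t$. So on $\mathcal G$,
$$\check U_t\big(S_n\cup X_t(R)\big)\ \subseteq\ U(X_t(J_n))\ \cup\ \big(U(S_n)\cap B(X_t(J^0_n))\big).$$
For each of these three sets, consider the expected number of rounds in which $e_t$ belongs to it.

- For the left side it is $M+\mathbb EY$, with $Y$ as in Lemma A.5. This is because $S_n\cup X_t(R)\subseteq S_t$.
- For the first set on the right it is at most $V/\rho$, by (8) and (10).
- For the second set, apply Lemma A.3 within $E_n$ to the random set $J_n^0$. The epoch contributes at most $2n\,\mathbb E\,\nu(D^{(n)})+CK\log T$.

By Lemma A.6,
$$M+\mathbb EY\le\frac V\rho+CK\log^2T+C\sum_n\Phi(n).$$
Apply Lemma A.2, and note that $\sum_n\sqrt n\le C\sqrt T$ over the epochs. This gives
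$$\mathbb E[ALG]\le V+C\rho K\log^2T+C\sqrt{\beta\Gamma T}+\lambda\bar cP-\rho\,\mathbb EY,$$
where $\lambda=1$ for a known loss and $\lambda=C\log T$ otherwise. By Lemma A.5,
$$\lambda\bar cP-\rho\,\mathbb EY\le(72\lambda-A)\,\bar c\,\mathbb EY+C\lambda\bar c\,(K+\beta\Gamma)\log T.$$
For large $A_0$, the stated choices of $A$ satisfy $A\ge72\lambda$. Both bounds follow. ∎

### A.6 Proof of Lemma A.1

We follow Russo and Van Roy (2013) and Kong et al. (2021). Sums below run over reuse rounds, and $z_t=(x_t,f_t)$.

*Least squares.* For $g=h-h^\star$, the process $\exp\big(\frac14\sum_{s\le t}\xi_sg(z_s)-\frac1{32}\|g\|_t^2\big)$ is a supermartingale. So with probability at least $1-T^{-3}/2$, for all $h$ and $t$,
$$\sum_{s\le t}\xi_sg(z_s)\le\tfrac18\|g\|_t^2+4\log(2T^3|\mathcal H|).$$
For $h=\bar h_t$, optimality and Assumption 3.1 give $\|g\|_t^2\le2\sum_{s\le t}\xi_sg(z_s)+2$. Hence $\|\bar h_t-h^\star\|_t^2\le\beta$ when $C_0$ is large. The replacement rule then ensures $\|\hat h-h^\star\|_t^2\le36\beta$ after every round.

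*Subsampling.* We claim that, with probability at least $1-T^{-3}/2$, after every round $t$ and for all $g=h-h'$,
$$\big|\,\|g\|_Z^2-\|g\|_t^2\,\big|\le\tfrac12\big(\beta+\|g\|_t^2\big).\tag{12}$$

We use Freedman's (1975) inequality. A martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $v$, ever exceeds $\theta$ in absolute value with probability at most $2\exp\big(-\theta^2/(2v+2b\theta/3)\big)$.

Fix $g$ and $a=2^i\beta$ with $0\le i\le\lceil\log_2(1+T)\rceil$. The difference $\|g\|_Z^2-\|g\|_t^2$ is a martingale. Stop it just before the insertion coin of round $t$ if $\beta+\|g\|_t^2>a$ or $\beta+\|g\|_Z^2>2a$.

Until it stops, the definition of $p$ gives $g(z_t)^2\le(2a/\beta)\,p(z_t)$. So we may take $b=2a/\beta$ and $v=2a^2/\beta$. The stopped martingale stays within $a/4$, except with probability $2e^{-\beta/70}$. Take a union bound over $g$ and $a$.

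Now (12) follows by induction on $t$. Choose $a$ with $a/2\le\beta+\|g\|_t^2\le a$. By the induction hypothesis, the corresponding martingale is not stopped at or before round $t$, which gives (12).

*Consequences.* Let $\mathcal G$ be the intersection of the two events above. On $\mathcal G$,
$$\beta+\|\hat h-h^\star\|_Z^2\le\tfrac32\cdot37\beta\le64\beta.$$
So $|\hat h-h^\star|\le8\sqrt p$ everywhere, and therefore $0\le\ell-\check\ell_t\le16\sqrt p+2/T$.

Let $\tau_t$ be the term of (1) corresponding to $z_t$ in the sequence of reused pairs. By (12), $p(z_t)\le2\beta\tau_t$, so $\sum_tp(z_t)\le2\beta\Gamma$. This bounds the expected number of insertions. By the Cauchy–Schwarz inequality, it also gives the bound on $\sum_{t\le n}\varepsilon_t$.

Finally, between the installation of a function $\hat h$ and its replacement, $1+\|\hat h-h^\star\|_t^2$ grows from at most $1+\beta$ to more than $1+16\beta$. Each round multiplies it by at most $1+\tau_t$. So the $\tau_t$ sum to at least $1$ over this period, and there are at most $\Gamma$ replacements. The complement of $\mathcal G$ adds at most $T^{-2}$ to each expectation. ∎

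### A.7 Proofs of the Lower Bounds

In every instance below, the contexts are *hubs* and *queries*. The loss is $0$ on the diagonal, between any two hubs of the same block, and between a hub and a query that it *serves*. It is $1$ otherwise. There is a single block unless stated otherwise.

**Proof of Theorem 5.5.** Put $n=T/k$, $m=\lceil n^{3/2}\rceil$ and $q=n^{-3/4}$. There are $k$ blocks. Each has hubs $(i,b)\in[m]\times\{0,1\}$ and queries $y\in\{0,1\}^m$. Within a block, $(i,b)$ serves $y$ if $y_i=b$. A context comes from a uniform block. It is a uniform query with probability $q$, and a uniform hub otherwise.

*The hindsight cost.* A complementary pair $(i,0),(i,1)$ serves its entire block. In each block, create the first hub, both members of the first complementary pair to be completed, and every query that precedes this completion.

By the birthday bound, $2\lceil\sqrt m\rceil$ hubs contain a complementary pair with probability bounded away from zero. So, on an infinite extension of the sequence, the expected number of hubs until completion is $O(\sqrt m)$. The expected number of queries until then is $O(q\sqrt m)=O(1)$. Thus $\mathbb E[OPT_h]\le Ck$.

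*The online cost.* Fix a block and put $j=\frac18\log_2n$. Suppose first that, with probability at least $1/2$, the algorithm creates more than $j$ actions in this block. Then its expected cost there is at least $j/2$.

Suppose instead that this probability is below $1/2$. The probability that the complement of an owned hub ever arrives while at most $j$ actions of the block are owned is at most $nj/(2m)\le1/4$. So before each round, with probability at least $1/4$, the algorithm owns at most $j$ actions of the block and no complementary pair.

In that state, a fresh query is unserved with probability at least $2^{-j}-j2^{-m}\ge n^{-1/8}/2$. An unserved query costs $1$ whatever the algorithm does. The expected cost in the block is thus at least
$$nq\cdot\tfrac14\cdot\tfrac12n^{-1/8}=n^{1/8}/8\ge j/2$$
for large $n$. Summing over the blocks proves the theorem. ∎

**Proof of Proposition 5.6.**

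(a) Let $N=\lfloor T/2\rfloor$. First $N$ distinct hubs arrive. The remaining contexts are distinct queries, all served by one uniformly random hub and by no other. Then $OPT_h\le2$. An algorithm that creates $j$ hubs has conditional expected cost at least $j+(1-j/N)N=N$.

(b) There are $\kappa$ hubs of cost $1/\kappa$ and $\kappa$ queries of cost $1$. Hub $i$ serves only query $i$. A context is a uniform query with probability $1/T$, and a uniform hub otherwise.

In hindsight, create the first hub. For each query, create its hub if that hub came earlier, and otherwise create the query. The expected cost is at most $2/\kappa+2\kappa/T\le4/\kappa$.

Suppose that an online algorithm makes $j$ creations in expectation. It pays at least $j/\kappa$. Each action serves only one query type, so it also pays at least $1-j/\kappa$ on unserved queries. Hence its cost is at least $1/2$.

(c) There are $N=\lfloor\sqrt T\rfloor\ge2$ equally likely hubs. Queries have total probability $1/N$ and an atomless law. One unknown, uniformly random hub $i^\star$ serves all queries, and the other hubs serve none. So $|\mathcal H|=N$ and $\mathbb E[OPT_h]\le4$.

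Until $i^\star$ is created, the run agrees with the run in which no hub serves any query. That run is independent of $i^\star$. Conditionally on it, with probability at least $1/2$, the hub $i^\star$ is not among the first $\lfloor N/2\rfloor$ distinct hubs that it creates. In that case the algorithm pays at least the smaller of $\lfloor N/2\rfloor$ and the number of queries. This minimum has expectation $\Omega(\sqrt T)$. ∎
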